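# The Price of an Irrelevant Control: Exact Rates for Conditional Linear Trees under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forest of Masini and Medeiros (2025) estimates $\beta$ in the model $\mathbb E[Y|X,Z]=X^\top\beta(Z)$ with honest trees that draw the splitting variable at random and place the threshold by least squares. We ask what such a tree pays for a control that does not enter $\beta$ but is related to the other controls or to $X$. We assign to each of the $d$ controls an order in $\{0,1,\dots,\infty\}$. When $X$ is independent of $Z$, the order is the distance to the relevant controls in the conditional independence graph. For every real-analytic model, the exponent in the rate of convergence of an optimally tuned tree tends, as the balance parameter decreases to zero, to
$$\gamma=\frac12\prod_{i=1}^d\Big(1-\frac1{i+4r_{(i)}+2}\Big),$$
where $r_{(1)}\le\dots\le r_{(d)}$ are the orders. The upper and lower bounds match, and both concern the empirical algorithm, which reuses its data at every depth. If the controls form a Markov chain and only the first is relevant, the effective dimension grows like $d^{1/5}$.

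**Keywords:** regression trees; heterogeneous partial effects; dependent controls; end-cut preference.

## 1 Introduction

Studies of heterogeneous effects usually include more controls than the effects depend on, and tree-based estimators are expected to ignore the surplus. The extra controls, however, are seldom independent of the relevant ones or of the treatment. Trees are known to spend splits on such variables (Strobl et al., 2008). This paper computes the resulting loss in the rate of convergence.

### 1.1 Motivation

Masini and Medeiros (2025), henceforth MM, grow trees on subsamples of size $s$ and fit a linear model in each leaf. Every split leaves at least a fraction $\alpha$ of the observations on each side. Their Theorem 2 bounds the bias of a tree with leaf size $k$ by a power of $k/s$. The exponent is below $K(\alpha)/d$, where $K(\alpha)=\log(1-\alpha)/\log\alpha$, so it vanishes as $\alpha\downarrow0$. In their conclusions, MM note that exploiting sparsity would call for independence between relevant and irrelevant controls, and they set the matter aside as unrealistic. We ask what the tree does without that independence.

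A heuristic calculation suggests the answer. Let $d=2$, let $\beta$ depend only on $Z_1$, and let $Z_1$ and $Z_2$ be dependent. In a cell with sides $h_1,h_2$, a cut along $Z_2$ tilts the distribution of $Z_1$ and changes the fitted coefficient by about $h_1^2h_2$. While this change is visible, both variables are cut in the middle, so $h_1\approx h_2\approx h$. The cell holds about $sh^2$ observations, and the change disappears into the noise when $sh^8\approx1$.

From then on, cuts along $Z_2$ should fall near the boundary of the cell and remove few observations. Thus $h_2$ stays near $s^{-1/8}$, and balancing bias and variance gives $h_1\approx s^{-7/24}$. The exponent lies halfway between the one-dimensional value $1/3$ and the two-dimensional value $1/4$.

### 1.2 Main contributions and comparison to the literature

We prove that this calculation is correct and extend it to every analytic design. Irrelevant controls stop being refined in a definite sequence, the most remote first, and this yields the product formula for $\gamma$. With linear leaves the orders also depend on $\mathbb E[XX^\top|Z]$. A control can therefore be costly even when all controls are mutually independent. To our knowledge, exact exponents under such dependence have not been obtained before.

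Bounds for $\alpha$-regular random-split trees (Wager and Athey, 2018; MM; Bettinger et al., 2026) do not use the splitting criterion and involve the ambient dimension. Biau (2012) and Klusowski (2021) obtain sparse rates for centered forests whose splitting probabilities concentrate on the relevant variables. Mei et al. (2026) study the allocation of splits in a model with midpoint cuts. Chi et al. (2022) and Mazumder and Wang (2023) treat empirical greedy splits and give upper bounds in terms of an impurity-decrease constant.

The closest idea is due to Ishwaran (2015). He argued that the tendency of uninformative splits to fall near an edge (Breiman et al., 1984) is useful because it preserves the sample for later splits. Cattaneo et al. (2026) quantify this tendency and show that it harms uniform accuracy. Xu et al. (2026) show that it persists at a node where the signal is weak.

We need end cuts along a whole branch, whose cells are selected by the same noise that drives later cuts. Our argument is related to the theory of Brownian slow points (Davis, 1983; Greenwood and Perkins, 1983). It also uses path counting of the kind familiar from greedy lattice animals (Cox et al., 1993).

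### 1.3 Outline of the Paper

Section 2 describes the model and the tree and defines the orders. Section 3 states the results, and Section 4 concludes. Appendix A proves the theorems from the lemmas in Appendix B.

### 1.4 Notation

Rectangles are axis-parallel. A rectangle $R$ has volume $|R|$ and sides $h_1,\dots,h_d$. Cutting it along direction $j$ at the fraction $u$ of that side gives a lower piece $R^-$ and an upper piece $R^+$, with $|R^-|=u|R|$. For a nonnegative vector $\nu$, $|\nu|$ is the sum of its entries, and $1_l$ is the $l$-th unit vector. We write $\lesssim$ and $\asymp$ for comparisons up to constants, and "w.h.p." for "with probability tending to one".

## 2 Setup

**Assumption 1 (Analytic conditional linear model).** *The observations are independent copies of $(Y,X,Z)$, where $Z\in[0,1]^d$ has density $f$, $Y=X^\top\beta(Z)+\epsilon$ and $\mathbb E[\epsilon|X,Z]=0$. Moreover:*

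*(a) For every $q$, $\mathbb E[\|X\|^q+|\epsilon|^q\,|\,Z]$ is bounded.*

*(b) The functions $f$, $\beta$ and $\Omega(z):=\mathbb E[XX^\top|Z=z]$ extend analytically to a neighborhood of $[0,1]^d$. On the cube, $f>0$, $\Omega$ is positive definite, and $\beta$ is not constant.*

*(c) $\Sigma(z):=\mathbb E[\epsilon^2XX^\top|Z=z]$ is continuous and positive definite.*

We study the tree of MM's Algorithm 1 with equal splitting probabilities. The dimensions are fixed, $s\to\infty$, and $k\asymp s^\eta$ for some $\eta\in(0,1)$. For simplicity $s$ is even, and $N:=s/2$.

> **Algorithm 1 (Honest tree with linear leaves).**
> 1. Divide a random subsample of size $s$ into halves $\mathcal A$ and $\mathcal B$.
> 2. At each cell with at least $2k$ points of $\mathcal B$, draw a direction $j$ uniformly and independently.
> 3. Call a threshold *admissible* if each child receives at least $k$ of these points and at least a fraction $\alpha$ of them. Choose an admissible threshold that minimizes the total residual sum of squares of the regressions of $Y$ on $X$ in the two children.
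> 4. Let $\widehat\beta(z)$ be the least-squares coefficient computed from the points of $\mathcal A$ in the leaf containing $z$.

Put $W:=f\Omega$. The population regression coefficient in a rectangle $R$ is
$$\beta_R:=\Big(\int_RW\Big)^{-1}\int_RW\beta .$$
For small rectangles it is an analytic function of the center $c$ and the squared sides $y=(h_1^2,\dots,h_d^2)$:
$$\beta_R=\sum_{\nu\in\mathbb N_0^d}b_\nu(c)\,y^\nu,\qquad b_0=\beta. \tag{1}$$
Each $b_\nu$ is analytic on the cube. We define the **order** of the $j$-th control as
$$r_j:=\min\{|\nu|:\partial_jb_\nu\not\equiv0\},\qquad\min\emptyset=\infty .$$
The controls of order zero are those on which $\beta$ depends. We call them *relevant* and denote their number by $S$. The orders in the following examples come from Theorem 1 below.

**Example 1 (Proxies).** Let $X$ be independent of $Z$, let $\beta$ depend only on $z_1$, and let $f(z)\propto\exp\{z_1(z_2+\dots+z_d)\}$. Every irrelevant control has order one.

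**Example 2 (Lagged controls).** Keep $X$ and $\beta$ as before, and let $Z$ be a Gaussian AR(1) vector with nonzero coefficient, truncated to the cube. Then $r_j=j-1$.

**Example 3 (An instrument among the controls).** Let $Z$ be uniform on $[0,1]^2$ and $X=(D,1-D)^\top$, where $D$ is a binary treatment with propensity score $e(z)$. Let both components of $\beta$ be nonconstant functions of $z_1$ alone. Here $W=\operatorname{diag}(e,1-e)$. The mixed derivatives of $\log e$ and $\log(1-e)$ can both vanish only if $\partial_1e\,\partial_2e\equiv0$. Hence $r_2=1$ if $e$ depends on both controls. Otherwise $\beta_R$ does not depend on the second side of $R$, and $r_2=\infty$.

## 3 Main Results

### 3.1 Computing the orders

**Theorem 1 (Orders).** *Let Assumption 1 hold.*

*(a) An irrelevant control $j$ has order one if and only if $\partial_j(W^{-1}\partial_lW)\,\partial_l\beta\not\equiv0$ for some $l$.*

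*(b) Suppose that $W=w\,\Omega_0$ for a positive scalar function $w$ and a constant matrix $\Omega_0$. Join $j\ne l$ by an edge when $\partial_j\partial_l\log w\not\equiv0$. Then $r_j$ is the graph distance from $j$ to the set of relevant controls.*

Part (b) applies when $X$ is scalar or independent of $Z$. In the latter case, which includes ordinary regression trees, the graph is the conditional independence graph of $Z$.

### 3.2 Estimation

Let $D_r:=\#\{j:r_j\le r\}$, and define
$$x_r:=\frac1{D_r+4r+2}\prod_{q>r}\frac{D_{q-1}+4q+2}{D_q+4q+2},\qquad x_\infty:=0,\qquad\psi(x):=\sum_{j=1}^d\min(x,x_{r_j}).$$
Only finitely many factors differ from one. Since $(D_r+4r+2)x_r=(D_r+4r+6)x_{r+1}$, the sequence $x_r$ is decreasing. The same relation gives, by downward induction from the largest finite order,
$$\psi(x_r)+(4r+2)x_r=1\qquad(0\le r<\infty). \tag{2}$$
Telescoping within each group of equal orders shows that
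$$\gamma:=x_0=\frac12\prod_{i=1}^d\Big(1-\frac1{i+4r_{(i)}+2}\Big). \tag{3}$$
Finally, let $x^*:=\max\{x\in[0,\gamma]:\psi(x)\le1-\eta\}$. By (2), $x^*=\gamma$ if $\eta\le2\gamma$, and $\psi(x^*)=1-\eta$ if $\eta\ge2\gamma$.

Below, $Z_0$ is an independent copy of $Z$. Probabilities refer jointly to the sample, the directions and $Z_0$.

**Theorem 2 (Shape of the Leaves).** *Let Assumption 1 hold and let $\eta\ge2\gamma$. For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0]$, the sides of the leaf containing $Z_0$ satisfy w.h.p.*
$$\Big|\frac{\log(1/h_j)}{\log s}-\min(x_{r_j},x^*)\Big|\le\varepsilon,\qquad j=1,\dots,d.$$

**Theorem 3 (Exact Rate of Convergence).** *Let Assumption 1 hold, let $\eta\in(0,1)$, and put $\gamma(\eta):=\min(\eta/2,x^*)$. For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0]$, w.h.p.*
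$$s^{-\gamma(\eta)-\varepsilon}\le\|\widehat\beta(Z_0)-\beta(Z_0)\|\le s^{-\gamma(\eta)+\varepsilon}.$$
*The largest value of $\gamma(\eta)$ is the number $\gamma$ in (3), attained at $\eta=2\gamma$.*

**Remark.** We have $1/(d+2)\le\gamma\le1/(S+2)$. The endpoints are the minimax exponents for Lipschitz functions of $d$ and of $S$ variables (Stone, 1982). The left inequality is strict whenever some control is irrelevant. The right one is strict whenever some irrelevant control has finite order, however weak the dependence.

Example 1 gives $\gamma=7/\{3(d+6)\}$. In Example 3 the instrument lowers the exponent from $1/3$ to $7/24$. Example 2 gives
$$\gamma=\frac12\prod_{i=1}^d\frac{5i-3}{5i-2}\sim\frac{\Gamma(3/5)}{2\Gamma(2/5)}\,d^{-1/5}\qquad(d\to\infty),$$
so the effective dimension $1/\gamma-2$ grows like $d^{1/5}$. If the graph is instead a square grid with one relevant control, then $r_{(i)}\lesssim\sqrt i$ and $\gamma\asymp1/d$.

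*Table 1: Values of the exponent (3).*

| Design | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|
| One relevant control, the others of infinite order | 0.333 | 0.333 | 0.333 |
| Lagged controls (Example 2) | 0.292 | 0.243 | 0.212 |
| Proxies (Example 1) | 0.292 | 0.212 | 0.146 |
| All controls relevant | 0.250 | 0.143 | 0.083 |

**Remark.** The upper bound in Theorem 3 passes to the average of any fixed number of trees. It also passes to the coordinatewise median of any number of trees, because the expected fraction of trees that violate it tends to zero.

## 4 Conclusions

The cost of an irrelevant control is set by the order at which it enters the regression coefficient of a small cell. The tree refines the control while that contribution can be detected and then almost stops. The resulting rate reflects the whole dependence structure of the design.

The results give exponents at a random test point. They do not identify logarithmic factors or a practical value of $\alpha_0$. They also do not cover the average of a growing number of trees, whose bias can be governed by rare sequences of directions.

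## A Proofs

Throughout the appendices, $m:=\log_2N$ and $E_r:=\{l:r_l<r\}$.

### A.1 Proof of Theorem 1

For (a), take $\mu=0$ in Lemma 1(b). If $\partial_j\beta\equiv0$, differentiating gives $\partial_jb_{1_l}=\frac1{12}\partial_j(W^{-1}\partial_lW)\partial_l\beta$.

For (b), let $\rho_j$ be the graph distance. Suppose that $r_j<\rho_j$, and choose $\nu$ with $|\nu|=r_j$ and $\partial_jb_\nu\not\equiv0$. Some $q\in\{0,\dots,r_j\}$ is not the distance of any index in the support of $\nu$. Write $z=(z_<,z_=,z_>)$ according to whether the distance is below, equal to or above $q$. No edge joins the first group to the last, so
$$w=w_1(z_<,z_=)\,w_2(z_=,z_>).$$
If $y$ vanishes outside the support of $\nu$, then $z_=$ is not averaged in (1). Since $\beta$ does not depend on $z_>$, the factor $w_2$ cancels, and the series does not depend on $c_j$. This contradicts the choice of $\nu$. Hence $r_j\ge\rho_j$.

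We prove equality by induction on finite $\rho_j$, the case $\rho_j=0$ being clear. Let $l$ be a neighbor of $j$ with $r_l=\rho_l=\rho_j-1$. Choose $\mu$ with $|\mu|=r_l$ and $\partial_lb_\mu\not\equiv0$. Lemma 1(a) gives $\mu_l=0$. Also $\partial_jb_\mu\equiv0$, because $r_j>|\mu|$. By Lemma 1(b),
$$\partial_jb_{\mu+1_l}=\tfrac1{12}(\partial_j\partial_l\log w)\,\partial_lb_\mu .$$
A product of nonzero analytic functions is nonzero, so $r_j\le\rho_j$. $\square$

### A.2 Proof of Theorem 2

Until the last paragraph, $\eta\in(0,1)$ is arbitrary. Since $f$ is bounded, it suffices to take $Z_0$ uniform. Events that hold w.h.p. for almost every fixed $z$ also hold w.h.p. at $z=Z_0$, by dominated convergence.

Let $\mathsf H$ be the binary entropy in bits. Fix a small $\theta\in(0,1-\eta)$, choose $\delta\in(0,1/2)$ with $d\,\mathsf H(\delta)\le\theta$, and let $\alpha\le\alpha_0(\theta,\delta)$ as in Lemma 6. Constants in $O(\theta)$ depend only on $d$ and the orders.

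**Step 1: The branch of $Z_0$.** Let $R_0\supset\dots\supset R_T$ be the cells containing $Z_0$, with $R_T$ the leaf. The cell $R_t$ is cut along $J_t$ at the fraction $u_t$. The $J_t$ are independent and uniform, and we continue the sequence beyond $T$ by further draws. Put $a_j(t):=-\log_2h_j(R_t)$.

Given the tree and $R_t$, the point $Z_0$ is uniform on $R_t$. So the increment of $a_{J_t}$ has conditional mean $\mathsf H(u_t)\le1$ and bounded variance. By Doob's inequality, uniformly in $t\le\min(T,dm)$,
$$a_j(t)=\sum_{i<t:\,J_i=j}\mathsf H(u_i)+o_{\mathbb P}(m),\qquad\#\{i<t:J_i=j\}=\frac td+o_{\mathbb P}(m). \tag{S.1}$$

By Lemma 2(a), w.h.p. $|a(T)|=(1-\eta)m+O(1)$ and $\min(u_t,1-u_t)\gtrsim\alpha$ for all $t$. Hence $T\ge(1-\eta)m-o_{\mathbb P}(m)$. Also, for every $\theta'>0$ there is $\kappa>0$ such that w.h.p.
$$\operatorname{diam}(R_t)\le N^{-\kappa}\qquad\text{for }\theta'm\le t\le T. \tag{S.2}$$

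Set $\sigma_\infty:=0$ and, for finite $r$,
$$\sigma_r:=\min\big\{t:\ |a(t)|+\max\{(4r+2)t/d,\ \eta m\}\ge(1-\theta)m\big\}.$$
These times are nonincreasing in $r$, and $\sigma_0\le\min(T,dm)$ w.h.p. For $t<\sigma_0$ we have $N|R_t|>N^{\eta+\theta}$. If (S.2) also applies, Lemma 2(a) shows that every $u\in[2\alpha,1-2\alpha]$ is admissible.

**Step 2: A control of order $r$ is bisected until time $\sigma_r$.** We prove the following by induction on $r$. If $r_j=r<\infty$ and $\varepsilon'>0$, then all but $o_{\mathbb P}(m)$ of the cuts along $j$ before time $\sigma_r$ satisfy $|u_t-1/2|\le\varepsilon'$. By (S.1), this implies
$$\max_{t\le\sigma_r}|a_j(t)-t/d|=o_{\mathbb P}(m). \tag{S.3}$$

Let $P_j$ be the polynomial of Lemma 1(c) at $z=Z_0$. It is almost surely nonzero, because a nonzero analytic function vanishes on a null set. By Lemma 1(a), it involves only variables in $E_r$.

We first rule out frequent cancellation in $P_j$. Call $t$ *resonant* if $|\langle\nu-\nu',a(t)\rangle|\le K$ for two distinct exponents $\nu,\nu'$ occurring in $P_j$. Choose $K=K(Z_0)<\infty$ so large that, at every other time, $\|P_j(y)\|$ is at least a constant times its largest monomial.

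Divide time into blocks of fixed length $H$. By the induction hypothesis, in all but $o_{\mathbb P}(m)$ blocks before $\sigma_r$, the cuts along $E_r$ are as close to $1/2$ as we wish. In such a block, the change in $\langle\nu-\nu',a(t)\rangle$ since the start of the block is within 1 of the random walk with steps $(\nu-\nu')_{J_t}$.

These steps are nondegenerate, because $\nu\ne\nu'$ and $|\nu|=|\nu'|$. By the Berry–Esseen theorem, the expected number of pairs of times in a block at which the positions of the walk differ by at most $2K+2$ is $O(H^{3/2})$. The largest number of visits to an interval of length $2K+2$ therefore has mean $O(H^{3/4})$. Since $H$ is arbitrary, only $o_{\mathbb P}(m)$ times before $\sigma_r$ are resonant.

Now let $t\in[\theta'm,\sigma_r)$ be nonresonant. The induction hypothesis gives $h_l=2^{-t/d}N^{o_{\mathbb P}(1)}$ for $l\in E_r$. Hence
$$\|P_j(y)\|=2^{-2rt/d}N^{o_{\mathbb P}(1)},$$
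and by (S.2) the remainder in Lemma 1(c) is negligible. From (S.1), $h_j\ge2^{-t/d}N^{-o_{\mathbb P}(1)}$. Since $t<\sigma_r$,
$$\Lambda_t:=\tfrac12\sqrt{N|R_t|}\;h_j\,\|W(Z_0)^{1/2}P_j(y)\|\ge N^{\theta/2-o_{\mathbb P}(1)}.$$
Apply Lemma 2(b) with $\zeta<\theta/4$. Uniformly over these times and over admissible $u$,
$$\sqrt{G(R_t,j,u)}=\Lambda_t\big\{\sqrt{u(1-u)}+o_{\mathbb P}(1)\big\}.$$
The maximizer is therefore $1/2+o_{\mathbb P}(1)$. As $\theta'$ is arbitrary, the claim follows. For $r=0$ the polynomial is constant and there are no resonances, so the same argument starts the induction.

**Step 3: After time $\sigma_r$, the side hardly changes.** Let $r_j=r\ge1$, and consider the times
$$\sigma_r+3d\theta m\le t<\sigma_0. \tag{S.4}$$
We show that at these times the contrast $\Delta$ of Lemma 1(c) satisfies $\sqrt{N|R_t|}\,\|\Delta\|=o(1)$ w.h.p., uniformly in $u$. If $r=\infty$, then $\Delta=0$. Otherwise Lemma 1(c) gives
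$$N|R_t|\,\|\Delta\|^2\lesssim2^{m-\Psi(t)},\qquad\Psi(t):=|a(t)|+2a_j(t)+4r\min_{l\in E_r}a_l(t).$$
If the range (S.4) is nonempty, then $\sigma_r<\sigma_0$, so $|a(\sigma_r)|+(4r+2)\sigma_r/d\ge(1-\theta)m$. By (S.3), $\Psi(\sigma_r)\ge(1-\theta)m-o_{\mathbb P}(m)$. Every $a_l$ is nondecreasing, and a relevant control obeys (S.3) until $\sigma_0$. Hence $\Psi(t)\ge(1+\theta)m$ throughout (S.4) w.h.p., as required.

Lemma 2(b) now gives $\sqrt G=g+o(1)$ for cuts along $j$ at these times. By Lemma 6, at most $\theta m$ of these cuts have $u_t\in[\delta,1-\delta]$. Then (S.1) yields
$$a_j(\sigma_0)-a_j(\sigma_r)\le3\theta m+\theta m+dm\,\mathsf H(\delta)+o_{\mathbb P}(m).$$
Together with (S.3), this shows that w.h.p., for all $j$ and all $t\le\sigma_0$,
$$a_j(t)=\min(t,\sigma_{r_j})/d+O(\theta m). \tag{S.5}$$

**Step 4: Solving for the times.** Put $\widehat x_r:=\sigma_r/(dm)$. By (S.1), the overshoot in the definition of $\sigma_r$ is $o_{\mathbb P}(m)$. So (S.5) gives, for each finite order $r$,
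$$D_r\widehat x_r+\sum_{j:\,r_j>r}\widehat x_{r_j}+\max\{(4r+2)\widehat x_r,\eta\}=1+O(\theta).$$
By (2) and the definition of $x^*$, the numbers $\min(x_r,x^*)$ solve this system with no error term. The system is triangular, and its left side increases in $\widehat x_r$ with slope at least one. Downward induction gives $\widehat x_r=\min(x_r,x^*)+O(\theta)$. Thus w.h.p.
$$a_j(\sigma_0)/m=\min(x_{r_j},x^*)+O(\theta),\qquad j=1,\dots,d. \tag{S.6}$$

If $\eta\ge2\gamma$, these numbers sum to $1-\eta+O(\theta)$. We also have $|a(T)|=(1-\eta)m+O(1)$, and each $a_j$ is nondecreasing. So (S.6) holds with $T$ in place of $\sigma_0$. Taking $\theta$ small completes the proof. $\square$

### A.3 Proof of Theorem 3

Keep the notation of A.2 and write $R=R_T$. Condition on $\mathcal B$, the directions and $Z_0$. Then $R$ is fixed, and w.h.p. it satisfies $N|R|\asymp k$ and (S.2).

The vectors $X_i(Y_i-X_i^\top\beta_R)\mathbf 1\{Z_i\in R\}$, $i\in\mathcal A$, are independent and centered. By Lyapunov's theorem and the law of large numbers, $\sqrt{N|R|}\,(\widehat\beta(Z_0)-\beta_R)$ is asymptotically normal. Its limiting covariance is $fW^{-1}\Sigma W^{-1}$ evaluated at $Z_0$, which is nonsingular.

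By (S.6),
$$\|\beta_R-\beta(Z_0)\|\lesssim\max_{j:\,r_j=0}h_j\le N^{-x^*+O(\theta)}.$$
This proves the upper bound. The normal limit also shows that the error exceeds $k^{-1/2}N^{-\theta}$ w.h.p., whatever the value of $\beta_R-\beta(Z_0)$. This proves the lower bound when $\eta\le2\gamma$.

Let $\eta>2\gamma$ and fix a relevant $j$. Almost surely $\partial_j\beta(Z_0)\ne0$. By (S.2), w.h.p. one component of $\partial_j\beta$ exceeds $1/m$ in absolute value throughout $R$. Now condition on the fitted tree and on such a leaf $R$. The point $Z_0$ is uniform on $R$, and $\widehat\beta$ is constant there. So the conditional probability that the error is below $h_jN^{-\theta}$ is at most $2mN^{-\theta}$. The lower bound follows from Theorem 2. $\square$

## B Auxiliary Lemmas and Proofs

**Lemma 1 (Population contrasts).**

*(a) If $\partial_jb_\nu\not\equiv0$ and $r\le r_j$, then $\sum_{l\in E_r}\nu_l\ge r$.*

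*(b) If $\mu_l=0$ and $|\mu|\le r_l$, then $b_{\mu+1_l}=\frac1{24}\partial_l^2b_\mu+\frac1{12}W^{-1}(\partial_lW)\,\partial_lb_\mu$.*

*(c) Cut a sufficiently small rectangle $R\ni z$ along $j$, and put $\Delta:=\beta_{R^+}-\beta_{R^-}$. If $r_j=\infty$, then $\Delta=0$. If $r_j=r<\infty$, then, uniformly in the position of the cut,*
$$\Delta=\frac{h_j}2\Big\{P_j(y)+O\big(\operatorname{diam}(R)\,\bar h^{2r}\big)\Big\},\qquad P_j(y):=\sum_{|\nu|=r}\partial_jb_\nu(z)\,y^\nu .$$
*Here $\bar h:=\max_{l\in E_r}h_l$, with $\bar h:=1$ if $r=0$.*

**Proof.** Averaging over the $l$-th side applies the operator
$$\mathcal M_l=\sum_{i\ge0}\frac{y_l^i\,\partial_l^{2i}}{4^i(2i+1)!}.$$
Let $\widetilde W$ be the average of $W$ over the other sides, and let $\widetilde\beta$ be the series (1) at $y_l=0$. By Fubini's theorem,
$$\beta_R=(\mathcal M_l\widetilde W)^{-1}\mathcal M_l(\widetilde W\widetilde\beta). \tag{S.7}$$

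We first show that if $b_\nu\not\equiv0$ and $\nu_l\ge1$, then $\partial_lb_\mu\not\equiv0$ for some $\mu\le\nu$ with $\mu_l=0$. Work with power series in $y$ modulo the monomials that do not divide $y^\nu$. If no such $\mu$ exists, then $\partial_l\widetilde\beta=0$ in this quotient. So (S.7) gives $\beta_R=\widetilde\beta$ there. But $\widetilde\beta$ has no term in $y^\nu$, a contradiction.

Part (a) follows by induction on $|\nu|$. If $\nu$ is supported in $E_r$, then $|\nu|\ge r_j\ge r$. Otherwise choose $l\notin E_r$ with $\nu_l\ge1$, and apply the induction hypothesis to the pair $(l,\mu)$ just found.

For (b), the coefficient of $y_l$ in (S.7) is
$$\tfrac1{24}\partial_l^2\widetilde\beta+\tfrac1{12}\widetilde W^{-1}(\partial_l\widetilde W)\,\partial_l\widetilde\beta .$$
Take the coefficient of $y^\mu$, noting that $\partial_l\widetilde\beta$ has no terms of degree below $r_l$.

For (c), use (S.7) with $l=j$ and regard $\widetilde\beta$ as a function on the $j$-th side of $R$. It is constant if $r_j=\infty$. Otherwise, part (a) and the Cauchy estimates $\|\partial_jb_\nu\|\le C^{|\nu|+1}$ show that its derivative is $P_j(y)+O(\operatorname{diam}(R)\bar h^{2r})$, with $\|P_j(y)\|\lesssim\bar h^{2r}$. The vectors $\beta_{R^\pm}$ are its averages over two intervals, with weight $\widetilde W=W(z)+O(\operatorname{diam}R)$. The midpoints of these intervals are $h_j/2$ apart, which gives the formula. $\square$

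From now on, fix an interior point $z$ and $\kappa>0$. Let $G(R,j,u)$ be the decrease in the residual sum of squares produced by a cut. Define its noise counterpart by
$$g(R,j,u):=\frac{\|V(R^-)-uV(R)\|}{\sqrt{u(1-u)N|R|}},\qquad V(R):=W(z)^{-1/2}\sum_{i\in\mathcal B:\,Z_i\in R}X_i\epsilon_i .$$

**Lemma 2 (Empirical criterion).** *Let $0<\zeta\le\min(\kappa,\eta)/10$. The following hold w.h.p., uniformly over rectangles.*

*(a) A rectangle with at least $k$ points of $\mathcal B$ has $N|R|\gtrsim k$. A rectangle with $N|R|\gtrsim k$ contains $(1+o(1))N\,\mathbb P(Z\in R)$ points of $\mathcal B$.*

*(b) For admissible cuts of rectangles within distance $N^{-\kappa}$ of $z$,*
$$\sqrt{G(R,j,u)}=\big(1+O(N^{-2\zeta})\big)\Big\|\sqrt{u(1-u)N|R|}\;W(z)^{1/2}\Delta+\Xi\Big\|+o(1),$$
*where $\|\Xi\|=g(R,j,u)\lesssim N^\zeta$.*

**Proof.** Let $\phi$ be a function of one observation whose conditional moments given $Z$ are all bounded. Then w.h.p., for all $R$,
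$$\Big\|\sum_{i\in\mathcal B:\,Z_i\in R}\phi_i-N\,\mathbb E[\phi\mathbf 1\{Z\in R\}]\Big\|\lesssim N^\zeta\big(1+\sqrt{N|R|}\big).$$
For the $O(N^{2d})$ rectangles with corners in $N^{-1}\mathbb Z^d$, this follows from Rosenthal's inequality and a union bound. Any other rectangle differs from one of these within $2d$ grid slabs of width $1/N$. On those slabs we use the same bound for $\|\phi\|$. Taking $\phi=1$ gives (a).

Next take $\phi$ to be $XX^\top$, $X\epsilon$, and $N^\kappa XX^\top(\beta(Z)-\beta(z))\mathbf 1\{\|Z-z\|\le N^{-\kappa}\}$. Consider a rectangle near $z$ with $N|R|\gtrsim k$. Its Gram matrix and least-squares coefficient in $\mathcal B$ satisfy
$$A_R=N|R|\{W(z)+O(N^{-2\zeta})\},\qquad\widehat\beta_R=\beta_R+\frac{W(z)^{-1/2}V(R)}{N|R|}+\frac{o(1)}{\sqrt{N|R|}},$$
and $\|V(R)\|\lesssim N^\zeta\sqrt{N|R|}$. Substitute these expansions for $R^\pm$ into the least-squares identity
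$$G=(\widehat\beta_{R^+}-\widehat\beta_{R^-})^\top(A_{R^-}^{-1}+A_{R^+}^{-1})^{-1}(\widehat\beta_{R^+}-\widehat\beta_{R^-}).$$
This gives (b), with $\Xi=\{uV(R)-V(R^-)\}/\sqrt{u(1-u)N|R|}$. $\square$

The remaining lemmas show that noise seldom produces central cuts. A central cut lies at a local maximum of $g$. For a second one to follow soon, the noise next to the first cut must be unusually small over many scales. These two events rarely occur at the same place.

**Lemma 3 (Brownian motion below a barrier).** *Let $(B,B')$ be a planar Brownian motion with unit variances and any correlation. Let $K\ge1$ and $\lambda\in(0,1)$. Define*
$$F_q:=\{B(t)\le\lambda\sqrt t\text{ on }[1,2^q]\},\qquad F'_q:=\{|B'(2^{i+1})-B'(2^i)|\le K2^{i/2}\text{ for }0\le i<q\}.$$
*With $c_K:=\mathbb P(\mathsf N(0,1)\ge2K)^2$,*
$$\mathbb P(F_q)\lesssim\lambda^{-1}2^{-q/2}(1+\lambda)^q,\qquad\mathbb P(F_q\cap F'_q)\lesssim\lambda^{-1}2^{-q/2}(1-c_K+\lambda)^q .$$

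**Proof.** Put $U_i:=\sqrt2\lambda-2^{-i/2}B(2^i)$. On $F_i$ we have $U_i\ge(\sqrt2-1)\lambda$. Condition on the past at time $2^i$, and let $x:=U_i>0$. The process
$$\chi(v):=\sqrt2\lambda-2^{-i/2}B(2^i(1+v)),\qquad v\in[0,1],$$
is a Brownian motion started at $x$, and $\sqrt2\,U_{i+1}\le\chi(1)+\lambda$. The event $F_{i+1}$ implies $A:=\{\min\chi\ge0\}$. Optional stopping gives $\mathbb E[\chi(1);A]=x$, and the reflection principle gives $\mathbb P(A)\le x$.

The normalized increment of $B'$ equals $\rho(\chi(1)-x)+\sqrt{1-\rho^2}\,\omega$, where $\omega$ is standard normal and independent of $\chi$. Its absolute value exceeds $K$ if $\chi(1)\ge x+2K$ and $\omega$ lies beyond $2K$ on the side of $\rho$ (either side if $\rho=0$).

On $A$, the variable $\chi(1)$ has density $\varphi(v-x)(1-e^{-2xv})$, where $\varphi$ is the normal density. For $v\ge x+1$,
$$v(1-e^{-2xv})\ge(x+1)(1-e^{-x})\ge x .$$
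So the constraint on $B'$ removes at least $c_Kx$ from $\mathbb E[\chi(1);A]$. Consequently,
$$\mathbb E[U_{i+1};F_{i+1}\cap F'_{i+1}]\le2^{-1/2}(1-c_K+\lambda)\,\mathbb E[U_i;F_i\cap F'_i].$$
Iterate and use the lower bound on $U_q$. Omitting the constraint on $B'$ gives the first inequality. $\square$

Let $\xi$ be a vector-valued additive function of rectangles in the unit cube. Write
$$\|\xi\|:=\sup_R\|\xi(R)\|,\qquad g_\xi(R,j,u):=\frac{\|\xi(R^-)-u\xi(R)\|}{\sqrt{u(1-u)|R|}}.$$
We say that $\xi$ has an **$(M,\tau)$-defect** if $\|\xi\|\le M$ and there are rectangles $R,R'$ of volume at least $1/M$, a direction $j$ and a fraction $u\in[2/M,1-2/M]$ such that:

1. $g_\xi(R,j,u')\le g_\xi(R,j,u)+\tau$ whenever $|u'-u|\le1/M$;
2. $g_\xi(R',j,u')\le M$ for all $u'\in[\tau,1-\tau]$;
3. an endpoint of the $j$-th side of $R'$ is within $\tau$ of the threshold that cuts $R$ at $u$.

Defects are *stable*. If $\tau$ is small given $M$, a perturbation of norm at most $\tau^2$ turns an $(M,\tau)$-defect into an $(M+1,2\tau)$-defect.

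**Lemma 4 (Defects are rare).** *Let $\xi$ be a Brownian sheet with $\operatorname{Cov}(\xi(R),\xi(R'))=|R\cap R'|\,\Gamma$, where the eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. For each $M$ there is $c>0$ such that, for all small $\tau$ and uniformly in $\Gamma$, an $(M,\tau)$-defect has probability at most $\tau^c$.*

**Proof.** Constants may depend on $M$. Let $L:=\log(1/\tau)$. Dudley's bound gives $\mathbb E\sup_{|R|\le v}\|\xi(R)\|\lesssim\sqrt{v\log(e/v)}$. Apply Gaussian concentration at the levels $v=2^i\tau$. With probability at least $1-\tau$,
$$\|\xi(R)\|\lesssim\sqrt{L(|R|+\tau)}\qquad\text{for every rectangle }R. \tag{S.8}$$

Suppose that (S.8) holds and there is a defect. Let $x$ be its threshold and $x'$ the nearby endpoint of $R'$. By symmetry we may take $x'$ to be the lower endpoint. Let $A,A'$ be the cross-sections of $R,R'$ orthogonal to $j$. Both have volume at least $1/M$.

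Put $\Phi(u):=\xi(R^-)-u\xi(R)$, and choose a unit vector $v$ with $v^\top\Phi(u)=\|\Phi(u)\|$. Condition 1 gives $v^\top\Phi(u')\le v^\top\Phi(u)+C|u'-u|+\tau$. Hence, for $0\le t\le M^{-2}$,
$$v^\top\xi((x,x+t]\times A)\le Ct+\tau,\qquad-v^\top\xi((x-t,x]\times A)\le Ct+\tau .$$
Condition 2 gives $\|\xi((x',x'+t]\times A')\|\le C\sqrt t$ for $\tau\le t\le1/(2M)$.

Round $x$ and $x'$ to a common point of $\tau\mathbb Z$. Round $v$ and the corners of $A,A'$ to nets of mesh $L^{-2}$. There are at most $\tau^{-1}L^C$ outcomes. Each slab changes by a bounded number of rectangles of volume $O(L^{-2}t+\tau)$. By (S.8), the three expressions change by $O(\sqrt{t/L})$ for $t\in[L^2\tau,1/L]$. On this range, also $Ct+\tau\lesssim\sqrt{t/L}$.

Fix an outcome of the rounding. After normalization, the first two expressions and one coordinate of the third are standard Brownian motions $B_+,B_-,B'$. The pair $(B_+,B')$ has constant correlation and is independent of $B_-$. On $[L^2\tau,1/L]$ they satisfy
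$$B_\pm(t)\le\lambda\sqrt t,\qquad|B'(t)|\le C\sqrt t,\qquad\lambda:=CL^{-1/2}.$$
Rescale time and apply Lemma 3 with $2^q\asymp(L^3\tau)^{-1}$. The probability of a defect is at most
$$\tau+L^{C}\{(1+\lambda)(1-c_K+\lambda)\}^q .$$
Here $K$ does not depend on $\tau$, while $\lambda\to0$ and $q\asymp L$. The claim follows. $\square$

For $a\in\mathbb N_0^d$, define the window $Q_a:=z+\prod_l[-2^{-a_l},2^{-a_l}]$. We consider only windows with $\max_l2^{-a_l}\le2N^{-\kappa}$ and $N|Q_a|\ge N^{\eta/2}$. For large $N$ these satisfy $|a|\le m$. Let $\xi_a$ be the function $V/\sqrt{N|Q_a|}$ on $Q_a$, transported affinely to the unit cube. A *chain* is a nested family of distinct windows.

**Lemma 5 (Few defects along any chain).** *Let $\vartheta\in(0,1)$.*

*(a) There is $M_0$ such that w.h.p. every chain has at most $\vartheta m$ windows with $\|\xi_a\|>M_0$.*

*(b) For each $M$ and each sufficiently small $\tau$, w.h.p. every chain has at most $\vartheta m$ windows with an $(M,\tau)$-defect.*

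*The choices of $M_0$ and $\tau$ do not depend on $z$ or $\kappa$.*

**Proof.** All windows lie in a set of probability $p_N\to0$. The total variation distance between $\mathrm{Bin}(N,p_N)$ and $\mathrm{Poisson}(Np_N)$ is at most $p_N$ (Barbour and Hall, 1984). We may therefore treat the sample in this set as a Poisson process, so that disjoint regions are independent.

We use two standard results for the VC class of rectangles (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.11.1).

- *Maximal inequality.* For every $q\ge2$, $\mathbb E\|\xi_a\|^q$ is at most a constant times $\mathbb E\big[\big(\sum_{Z_i\in Q_a}\|X_i\epsilon_i\|^2/(N|Q_a|)\big)^{q/2}\big]$. It is therefore bounded by a constant $C_q$. The same holds if the data in a fixed region are deleted.
- *Invariance principle.* Along any sequence of windows, $\xi_a$ converges weakly in the supremum norm to the Brownian sheet with $\Gamma=\Omega(z)^{-1/2}\Sigma(z)\Omega(z)^{-1/2}$. The covariances converge by continuity. The Lindeberg condition follows from Assumption 1(a) and $N|Q_a|\to\infty$.

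(a) Every chain is contained in a lattice path $a^1<a^2<\cdots$ of windows with unit steps. There are at most $(m+1)^{d+1}d^m$ such paths. Fix one. Let $U_l$ be the norm of $\xi_{a^l}$ after deleting the data in the next window, if there is one. The $U_l$ are independent, and
$$\|\xi_{a^i}\|\le\sum_{l\ge i}2^{-(l-i)/2}U_l .$$
Call $i$ *tame* if $U_l\le(M_0/7)2^{(l-i)/4}$ for all $l\ge i$. For tame $i$,
$$\|\xi_{a^l}\|\le M_02^{(l-i)/4}\qquad\text{for all }l\ge i. \tag{S.9}$$

The number of indices that are not tame is at most $\sum_ln_l$, where $n_l:=\#\{x\in\mathbb N_0:U_l>(M_0/7)2^{x/4}\}$. For every $q$,
$$\mathbb P(n_l>x)\le C_q(7/M_0)^q2^{-qx/4}.$$
Given any $\Lambda$, we can therefore choose $q$ and then $M_0\ge1$ so that $\mathbb Ee^{\Lambda n_l}\le2$. Then $\mathbb P(\sum_ln_l>\vartheta m/2)\le2^{m+1}e^{-\Lambda\vartheta m/2}$. For large $\Lambda$, a union bound shows that w.h.p. every path has at most $\vartheta m/2$ indices that are not tame. This proves (a).

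(b) Let $\ell:=\lceil4\log_2(M_0/\tau^2)\rceil$ and $I:=\lceil\vartheta m/(2\ell)\rceil$. On the event just described, a chain that violates (b) has more than $\vartheta m/2$ tame defective windows. Select every $\ell$-th one. After relabeling, this gives $a^1<\dots<a^I$ with $|a^{i+1}|-|a^i|\ge\ell$.

By (S.9), deleting the data in $Q_{a^{i+1}}$ changes $\xi_{a^i}$ by at most $M_02^{-\ell/4}\le\tau^2$. The remaining function therefore has an $(M+1,2\tau)$-defect. For a fixed tuple $(a^i)$, these $I-1$ events are independent.

We bound the probability of each event. The deleted part is independent of the remaining part. By Markov's inequality, its norm is at most $\tau^2$ with probability at least $1/2$ when $\tau$ is small. So the event has probability at most
$$2\,\mathbb P\big(\xi_{a^i}\text{ has an }(M+2,4\tau)\text{-defect}\big).$$
By stability, every function in the closure of this last set has an $(M+3,8\tau)$-defect. The portmanteau theorem and Lemma 4 bound the display by $3(8\tau)^c$ for large $N$, uniformly over windows.

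Each coordinate of the tuple is a nondecreasing sequence in $[0,m]$. So the number of tuples is at most
$$\binom{\lfloor m\rfloor+I}{I}^d\le(4e\ell/\vartheta)^{dI}.$$
Since $\ell=O(\log(1/\tau))$, we have $3(8\tau)^c(4e\ell/\vartheta)^d<1/2$ for small $\tau$. As $I\to\infty$, the union bound tends to zero. $\square$

**Lemma 6 (End cuts along a branch).** *For $\theta>0$ and $\delta\in(0,1/2)$ there is $\alpha_0\in(0,1/4)$, independent of $z$ and $\kappa$, such that the following holds w.h.p.*

*Let $R_0\supset\dots\supset R_t\ni z$ be any sequence of rectangles produced by successive cuts at fractions $u_i$. Suppose that $t\le dm$, $\operatorname{diam}(R_0)\le N^{-\kappa}$ and $N|R_t|\ge N^{\eta/2}$. Suppose also that every cut along a given direction $j$ satisfies*
$$g(R_i,j,u_i)\ge\sup_{u\in[2\alpha_0,1-2\alpha_0]}g(R_i,j,u)-\alpha_0. \tag{S.10}$$
*Then at most $\theta m$ cuts along $j$ have $u_i\in[\delta,1-\delta]$.*

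**Proof.** Choose an integer $H\ge2$ and $\vartheta\in(0,1)$ with $(d+1)/H+4\vartheta/\delta<\theta$. Take $M_0$ from Lemma 5(a), and put $v_0:=4^{-d}2^{-H}$ and $\delta_1:=\min(\delta,2^{-H})$. For $b=1,\dots,H$ in turn, set
$$M_b:=1+\max\Big\{M_0,\ \frac1{v_0},\ \frac2{\delta_b},\ \frac{2M_0}{\sqrt{v_0\delta_b/2}}\Big\},$$
choose $\tau_b\le1/M_b$ from Lemma 5(b) applied to $M_b$ and $\vartheta/H$, and put $\delta_{b+1}:=\tau_b/H$. Finally, let $\alpha_0:=\delta_{H+1}/2$.

Call a window *bad* if $\|\xi_a\|>M_0$ or if it has an $(M_b,\tau_b)$-defect for some $b$. W.h.p., every chain has at most $2\vartheta m$ bad windows.

Call a cut *central* if it is along $j$ and its fraction lies in $[\delta,1-\delta]$. Call two consecutive central cuts, at times $i<i'$, a *short pair* if $i'-i\le H$ and $|R_{i'}|\ge2^{-H}|R_i|$. At most $(d+1)m/H$ consecutive pairs are not short.

For a short pair, put $a_l:=\lfloor-\log_2h_l(R_i)\rfloor$. Then $R_i\subset Q_a$, and each of $R_i,\dots,R_{i'}$ occupies at least a fraction $v_0$ of $Q_a$. In the coordinates of this window, $g=g_{\xi_a}$. We claim that the window is bad, and we may assume that $\|\xi_a\|\le M_0$.

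Fewer than $H$ cuts lie strictly between $i$ and $i'$. So for some $b\le H$, none of them has $\min(u,1-u)\in[\delta_{b+1},\delta_b)$. Let $i''\in(i,i']$ be the first cut along $j$ with $\min(u,1-u)\ge\delta_b$.

The cuts along $j$ strictly between $i$ and $i''$ have $\min(u,1-u)<\delta_{b+1}<2^{-H}$. Since the pair is short, each of them keeps the larger piece. Thus an endpoint of $R_{i''}$ is within $H\delta_{b+1}=\tau_b$ of the threshold used at time $i$. This is condition 3 of a defect, with $R=R_i$ and $R'=R_{i''}$.

By the choice of $M_b$, we have $g(R_{i''},j,u_{i''})\le M_b-1$. So (S.10) at time $i''$ gives condition 2, and (S.10) at time $i$ gives condition 1. The window has an $(M_b,\tau_b)$-defect, which proves the claim.

The windows attached to short pairs form a chain. Each is used at most $2/\delta$ times, because a central cut multiplies the $j$-th side by at most $1-\delta$. The number of central cuts is therefore at most
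$$1+\frac{(d+1)m}H+\frac{4\vartheta m}\delta,$$
which is below $\theta m$ for large $N$. $\square$
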